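# Recovering a regression surface from the splits of a random forest tree

Claude

*Autonomous unpublished manuscript*

**Abstract** Where a regression tree splits depends on the regression function. We ask the converse question for a function of $p\ge2$ variables: if the terminal values are erased from one tree of a random forest, can the function be recovered from the splits? Location and scale are necessarily lost. We consider uniform features and analytic functions on which splitting does not stall; no monotonicity is assumed. We show that the population split-points lose nothing further if and only if the function is not of the form $a(\mathbf x_{S^c})\phi(\mathbf x_S)+b(\mathbf x_{S^c})$ for a proper group $S$ of variables. Thus a logistic model is identified, while linear and log-linear models are not. The positive result survives noise. From the splits of a single tree grown on $n$ observations, we recover the standardized function with uniform error $n^{-1/3+o(1)}$ in every dimension. For $p\ge4$ this is smaller than the error the tree could attain with any choice of terminal values.

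**Keywords** CART · Identifiability · Inverse problem · Random feature selection · Split-point

## 1 Introduction

A random forest (Breiman 2001) averages trees grown by the CART method (Breiman et al. 1984). At each node, $mtry$ of the $p$ variables are drawn as candidates, and the node is cut where the decrease in variance is greatest. A fitted tree therefore has two parts: the splits, which define a partition, and the terminal values, which define the predictions. It is natural to regard the terminal values as the estimate and the splits as scaffolding.

Much is known about how the regression function $f$ determines the splits. Ishwaran (2015) derived an equation for the population split-point, solved it for polynomials in one variable, and showed by example that splits follow the shape of $f$. Klusowski (2019) related the balance of a split to the partial dependence function. Sakho et al. (2026) computed how class weights move the split in a linear model. Sample split-points approach population ones at a cube-root rate (Bühlmann and Yu 2002; Banerjee and McKeague 2007), and comparisons of sample and population trees underlie the consistency results of Scornet et al. (2015) and Chi et al. (2022).

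We know of no published work that goes from the splits back to the regression surface. Attacks on fitted trees have other targets and use other information, such as responses to queries (Tramèr et al. 2016) or counts in the terminal nodes (Ferry et al. 2023). The difficulty in several variables is that a split sees only a one-dimensional average of $f$, and sees it only up to location and scale. These partial views must be tied together. The following property turns out to be the only obstruction.

**Definition 1** A function $f$ on $[0,1]^p$ is *reducible* if, for some nonempty proper subset $S$ of the variables,
$$f(\mathbf x)=a(\mathbf x_{S^c})\,\phi(\mathbf x_S)+b(\mathbf x_{S^c}).\tag{1}$$
Otherwise it is *irreducible*.

In decision theory, (1) is known as generalized utility independence (Fishburn and Keeney 1975). It includes additive and multiplicative models.

In Sect. 2 we show that the population split-points determine $f$ up to location and scale exactly when $f$ is irreducible (Theorem 1). Random feature selection plays a part in the proof, because it produces occasional long, thin nodes. In Sect. 3 we give a sample version of Ishwaran's equation that holds simultaneously at a growing number of nodes (Theorem 2), and use it to recover $f$ from noisy splits (Theorem 3). Section 4 treats two-class problems. Proofs are in the Appendix.

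### 1.1 A simple illustration

Let the features be uniform on the unit square, and let $f=x_1^2+x_2^2+cx_1x_2$ with $c\ge0$. A root split on $x_1$ occurs at a solution of
$$\tfrac13(4s^2-s-1)+\tfrac c2\left(s-\tfrac12\right)=0.$$
This gives $s=0.640$ for $c=0$ and $s=0.579$ for $c=2$. Within this family, one split-point reveals the interaction. In contrast, $x_1+x_2$ and $x_1x_2$ both have every split at a midpoint.

For general $f$, write $f_j=\partial_jf$ and
$$\chi_j=f_{jj}/f_j .$$
In a small node where $f_j\neq0$, a split on a side of length $h_j$ is displaced from the midpoint by about $h_j^2\chi_j/12$. So deep splits reveal the ratios $\chi_j$. These ratios do not settle the question, since
$$\frac1{1+x_1+x_2}\quad\text{and}\quad\frac{x_1}{1+x_1+x_2}$$
share both of them. A smaller effect, caused by averaging across the node, separates these two functions. We show that the two effects together determine every irreducible function.

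## 2 Population split-points

Throughout, $p\ge2$, the feature $\mathbf X$ is uniform on $[0,1]^p$, and $f(\mathbf x)=\mathbb E(Y\mid\mathbf X=\mathbf x)$. Unless another domain is given, *analytic* means real analytic on a neighborhood of the cube.

### 2.1 The split residual

Let $t$ be a box with volume $|t|$ and side lengths $h_1,\dots,h_p$. Let $\mu_t(g)$ be the mean of a function $g$ over $t$. The *marginal* $\bar g_{j,t}(s)$ is its mean over the slice $\{\mathbf x\in t:x_j=s\}$. A split on variable $j$ at $s$ creates daughters $t_L$ and $t_R$. With $u=|t_L|/|t|$, its *gain* is
$$\Delta(j,s,t)=u(1-u)\,\{\mu_{t_R}(f)-\mu_{t_L}(f)\}^2.$$

The *population tree* is the infinite tree in which each node independently receives a uniformly random set of $mtry$ candidate variables, and is split at an interior point so as to maximize the gain among them. Ties are broken by any fixed rule.

Define the *residual* of $g$ at the split of $t$ by
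$$R_t(g)=2\bar g_{j,t}(s)-\mu_{t_L}(g)-\mu_{t_R}(g).\tag{2}$$
The residual is linear in $g$, vanishes on constants, and can be computed from the split alone. Theorem 1 of Ishwaran (2015), applied to the marginal, states that $R_t(g)=0$ whenever $g$ is continuous and $s$ is an optimal split-point for $g$ on variable $j$. In particular, $R_t(f)=0$ throughout the population tree.

### 2.2 A condition that prevents stalling

A box on which all marginals are constant offers no gain, even if $f$ varies on it. We exclude this as follows, allowing boxes to have sides of length zero.

**Condition A** For almost every $\mathbf x$, each box $t\neq\{\mathbf x\}$ containing $\mathbf x$ has a nonconstant marginal $\bar f_{j,t}$.

Condition A implies that $f$ depends on every variable. It holds if no $f_j$ vanishes. It also holds if $f$ is analytic, depends on every variable, and satisfies the sufficient impurity decrease condition of Chi et al. (2022), which bounds the variance on each box by a fixed multiple of the best gain.

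Almost every polynomial of degree $q\ge3$ satisfies Condition A. Indeed, the boxes through $\mathbf x$ with $r$ nontrivial sides form a $2r$-parameter family, while constancy of their marginals imposes $qr>2r$ independent linear conditions. The exceptional polynomials therefore form a null set for each $\mathbf x$, and Fubini's theorem applies.

### 2.3 Identification

Let $\mathcal V$ be the space of analytic $g$ such that $R_t(g)=0$ at every split of positive gain in the population tree of $f$. It contains every analytic function for which these split-points are optimal.

**Theorem 1** *Let $f$ be analytic and satisfy Condition A. Assume $mtry<p$ or $p=2$. With probability one, $\dim\mathcal V\le2^p$ and the following hold.*

*(a) If $f$ is irreducible, then $\mathcal V=\operatorname{span}(1,f)$.*

*(b) If $f$ has the form (1), then $\phi\in\mathcal V\setminus\operatorname{span}(1,f)$. For every real $c$, each split-point of positive gain is optimal, on its split variable, for $f+c\phi$.*

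*Example 1* Under (1), $\chi_j$ is free of $\mathbf x_{S^c}$ for $j\in S$. Hence $f$ is irreducible if each $\chi_j$ depends on all the other variables. Consider a single index model $f=\psi(\boldsymbol\beta^T\mathbf x)$ with $\psi'\ne0$ and all $\beta_j\neq0$. Here $\chi_j=\beta_j\psi''/\psi'$, so the split-points identify $f$ exactly when $\psi$ is neither linear nor exponential, up to an added constant. Failure of this test is a proper algebraic condition on a polynomial, so Theorem 1(a) covers almost every polynomial of degree $q\ge3$. □

*Example 2* If $f$ is multilinear, all marginals are linear and all splits of positive gain are at midpoints. Every multilinear function then lies in $\mathcal V$, so the bound $2^p$ is attained. □

*Remark 1* Part (b) concerns split-points. When $mtry=1$, they are the only information about $f$ in the population tree. When $mtry>1$, the choice among candidates may say more, but it need not remove the ambiguity: the functions $\phi(\mathbf x_S)\pm b(\mathbf x_{S^c})$ have identical gains.

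## 3 Data-optimized split-points

Let $(\mathbf X_i,Y_i)_{1\le i\le n}$ be i.i.d., and assume $\mathbb E(e^{c|Y|}\mid\mathbf X)\le C$ for some $c,C>0$. The *sample tree* is grown on these data, or on a bootstrap sample of them, with sample means and proportions used in the gain. Each daughter must contain at least *nodesize* cases, where *nodesize* is fixed, and splitting continues while this is possible. We observe only the nodes and their splits.

Put
$$v_n=\exp\{-(\log n)^{3/4}\},\qquad \epsilon_n=n^{-1/3}/v_n=n^{-1/3+o(1)}.$$
Call a split *usable* if both daughters have volume at least $v_n$. This discards small nodes and extreme end-cuts.

**Theorem 2** *If $f$ is Lipschitz, then $\max|R_t(f)|=o_p(\epsilon_n)$, where the maximum is over all usable splits.*

Call a function *standardized* if it has mean zero and variance one on the cube, and let $f^\circ$ be the standardized version of $f$. Define $\hat f$ to be any standardized polynomial of least degree such that
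$$|R_t(\hat f)|\le\epsilon_n\quad\text{at every usable split.}\tag{3}$$
This estimator uses no outcomes, node means, gains or counts.

**Theorem 3** *Under the assumptions of Theorem 1, let $f$ be irreducible. Then for every $\gamma>0$,*
$$\mathbb P\Big\{\min_{\pm}\|\hat f\pm f^\circ\|_\infty\le n^{-1/3+\gamma}\Big\}\to1 .$$

*Remark 2* The tree has at most $n$ terminal nodes. Fix a box on which no $f_j$ vanishes. Some terminal node meets it in a box with a side of length at least $cn^{-1/p}$. Every assignment of terminal values therefore has uniform error at least $c'n^{-1/p}$. For $p\ge4$, the splits give a better estimate of the shape of $f$ than the tree's own predictions can.

*Remark 3* Theorems 1(a) and 3 also hold for ordinary CART ($mtry=p$) under a hypothesis stronger than irreducibility: for no $i\ne j$ is $f$ locally a quotient $N/D$ of analytic functions with $\partial_i\partial_jN=\partial_i\partial_jD=0$. The reason is given after Lemma 5.

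## 4 Classification forests

For $Y\in\{0,1\}$, the decrease in Gini impurity is twice the decrease in variance. Theorems 1–3 therefore apply to Gini splitting, with $f(\mathbf x)=\mathbb P\{Y=1\mid\mathbf X=\mathbf x\}$.

*Example 3* Let $f=\{1+\exp(-\beta_0-\boldsymbol\beta^T\mathbf x)\}^{-1}$ with $\beta_1,\dots,\beta_p\ne0$. By Example 1, the split-points determine $f$ up to location and scale. Two logistic functions that are affinely related on the cube are so related on $\mathbb R^p$, where both have range $(0,1)$. They are therefore equal or sum to one. Thus the split-points determine all coefficients, including the intercept, up to an exchange of the class labels. □

## 5 Discussion

The splits of one tree determine the shape of a generic regression surface. Interactions make this possible, because they tie together the unknown scales of the different directions. One consequence is that withholding or perturbing the terminal values of a forest does not, in large samples, conceal the function it has learned.

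Our results are for fixed $p$, a known uniform design, and analytic functions with no noisy variables. The exponent $1/3$ matches the accuracy of an individual split-point, but we have not proved it optimal. Deep nodes, the choice of split variables, or averaging over trees may give more. We also do not know whether irreducibility alone suffices when $mtry=p\ge3$.

## Appendix: Proofs

A closed box is *regular* if no $f_j$ vanishes on it. We write $\|\cdot\|_E$ for the supremum norm on $E$. The constants $c,C$ may change from line to line but do not depend on $n$.

The centers of two daughters are $h_j/2$ apart. Hence, if $w\le|f_j|\le w'$ on $t$,
$$u(1-u)\,w^2h_j^2/4\ \le\ \Delta(j,s,t)\ \le\ u(1-u)\,w'^2h_j^2/4.\tag{4}$$

**Lemma 1** *With probability tending to one, the following hold.*

*(i) For every box $W$ with $|W|\ge n^{-1/2}$, its count $N_W$ and sample mean $\overline Y_W$ satisfy*
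$$\Big|\frac{N_W}{n|W|}-1\Big|+|\overline Y_W-\mu_W(f)|\le\frac{(\log n)^3}{\sqrt{n|W|}}.$$

*(ii) Every node with $|t|\ge v_n$ is split, and the population gain of its split is within $n^{-1/5}$ of the best among its candidates.*

*Proof* Consider first boxes with corners on the grid of mesh $1/n$. By Bernstein's inequality and a union bound, the sample averages of $1_W$, $Y1_W$ and $|Y|1_W$ are within $C\log n\,(\sqrt{|W|/n}+1/n)$ of their means. Any box differs from a grid box by a subset of $2p$ grid slabs, so the bound extends to all boxes. Also $\max|Y_i|\le C\log n$. For a bootstrap sample, a second, conditional application of Bernstein's inequality costs at most another factor $\log n$. This gives (i).

Now consider any split of a box with $|t|\ge v_n=n^{-o(1)}$. A daughter of volume less than $n^{-1/2}$ contains at most $2\sqrt n$ cases, and then the sample and population gains are both at most $n^{-1/2+o(1)}$. If there is no such daughter, the split is admissible and the two gains differ by at most $n^{-1/4+o(1)}$. This gives (ii). □

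For the sample tree we now condition on data satisfying Lemma 1. We extend the tree arbitrarily below its terminal nodes, which creates no usable splits. In both trees, the candidate set of a node is independent of the candidate sets that determine the node.

Lemmas 2 and 3 assume that $f$ is analytic and satisfies Condition A. They hold for the population tree, and for the sample tree when $n$ is large.

**Lemma 2** *For each $\tau>0$ there are $K$ and $c>0$ such that, with probability at least $1-\tau$, a volume of at least $1-\tau$ is covered by nodes $t$ of depth $K$ satisfying $|t|\ge c$, $\operatorname{diam}t\le\tau$, and $\min_j|f_j|\ge c$ on $t$.*

*Proof* Let $\tau'=\tau^2/3$. Choose a compact set $E$ of volume at least $1-\tau'$, at whose points Condition A holds and no $f_j$ vanishes. Choose $r\le\tau$ so that all $|f_j|$ are bounded below within distance $r$ of $E$. The best gain over all variables is a continuous function of the corners of a box, including degenerate boxes. By compactness, it is at least some $\theta>0$ on boxes that meet $E$ and have diameter at least $r$.

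Call such a box *large* if its volume is also at least $\tau'2^{-K}$. At a large node, the best variable is a candidate with probability at least $1/p$, and the chosen split then has gain at least $\theta/2$. The sum of volume times gain over all nodes is at most $\operatorname{Var}f$. Since ancestors of large nodes are large, the expected volume of large nodes at depth $K$ is at most $2p\operatorname{Var}(f)/(K\theta)$. Choose $K$ to make this at most $\tau'$.

At depth $K$, the nodes that miss $E$ have total volume at most $\tau'$, as do the nodes of volume less than $\tau'2^{-K}$. All remaining nodes are as required. Apply Markov's inequality. □

**Lemma 3** *Let $mtry<p$. For each ball $\mathcal B$ in the cube, $i\ne j$ and $\delta>0$, there is $c>0$ such that, with probability at least $1-\delta$, some node in $\mathcal B$ is split on variable $j$ into daughters of volume at least $c$ and satisfies*
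$$h_l\le\delta h_i\quad\text{for all }l\notin\{i,j\}.\tag{5}$$
*If $mtry=p$, the same holds without (5), which is vacuous when $p=2$.*

*Proof* Fix a small $\eta\le1/10$. Replace $\mathcal B$ by a smaller ball on which each $|f_l|$ is close to a constant $w_l>0$, and put $z_l=\log_2(w_lh_l)$. By (4) and Lemma 1(ii), we can arrange two properties for splits inside $\mathcal B$. The chosen variable has $z_l$ within $\eta$ of the largest among the candidates, and in each daughter its $z_l$ falls by an amount in $[1-\eta,1+\eta]$. For the sample tree this holds at all nodes of volume at least $v_n$, which includes all nodes considered below.

By Lemma 2, with probability at least $1-\delta/3$ the ball contains a node $t_0$ of fixed depth whose volume is bounded below.

We first show that many descendants of $t_0$ are not too distorted. Let $Z$ be the vector $z$ minus the average of its coordinates. Follow any fixed sequence of left and right turns from $t_0$. A split on $l$ increases $|Z|^2$ by at most $-2Z_l+2\eta|Z|+(1+\eta)^2$. Moreover, $Z_l+\eta$ is at least the average of $Z$ over the candidates, and that average has conditional mean zero. So the conditional mean increase is at most $2\eta|Z|+2$.

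After $k$ steps $|Z|\le C+2k$. Hence $\mathbb E|Z|^2\le3\eta m^2$ after $m$ steps, if $m$ is large. Two applications of Markov's inequality show that, with probability at least $1-6\sqrt\eta$, at least half of the $2^m$ descendants $m$ levels below $t_0$ have $|Z|\le\eta^{1/4}m$.

From such a descendant, follow left daughters. Suppose that each candidate set omits $i$ and contains the variable $l\ne i$ with the largest $z_l$. Then $\max_{l\ne i}z_l$ falls by at least $1/2$ in every $p$ steps, because no variable can be chosen twice before it has done so. Continue until (5) holds, and then until $j$ is split, which must happen before the maximum falls below the current $z_j$. This takes at most $C_p\eta^{1/4}m+C$ steps, where $C_p$ depends only on $p$.

Each step receives a suitable candidate set with probability at least $2^{-p}$. Choose $\eta$ so that $pC_p\eta^{1/4}\le1/2$ and $6\sqrt\eta\le\delta/3$. We then have $2^{m-1}$ independent trials, each succeeding with probability at least $c2^{-m/2}$. A large fixed $m$ completes the proof.

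If $mtry=p$, then $\max_lz_l$ always falls by at least $1/2$ in $p$ steps, so $j$ is split within a bounded number of levels below $t_0$. □

On a regular box, define $L_jg=\partial_j(g_j/f_j)$.

**Lemma 4** *Let $Q$ be a regular box and $g\in C^3(Q)$. The constants below depend only on $f$ and a lower bound for the $|f_j|$ on $Q$.*

*(i) If a box $t\subseteq Q$ is split on variable $j$, then*
$$\|L_jg\|_t\le Ch_j^{-2}\big(|R_t(g)|+\|g\|_{C^1}|R_t(f)|\big)+C\|g\|_{C^3}\operatorname{diam}t .$$

*(ii) There are functions $w_{\mathbf v}$, indexed by the $2^p$ vertices of $Q$, which are analytic near $Q$, vary continuously with $Q$, do not depend on $g$, and satisfy*
$$\Big\|g-\sum_{\mathbf v}g(\mathbf v)w_{\mathbf v}\Big\|_Q\le C\max_j\|L_jg\|_Q.$$

*Proof* For a function $G$ with marginal $\bar G=\bar G_{j,t}$, Taylor's formula gives
$$R_t(G)=(u-\tfrac12)h_j\bar G'(s)-\vartheta h_j^2\bar G''(s)+O(\|G\|_{C^3}h_j^3),\qquad \vartheta=\frac{u^2+(1-u)^2}6\ge\frac1{12}.\tag{6}$$
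Take $G=g-\lambda f$ with $\lambda=\bar g'(s)/\bar f'(s)$. The first term vanishes, and $\bar G''(s)$ differs from $f_jL_jg$ on $t$ by $O(\|g\|_{C^3}\operatorname{diam}t)$. This proves (i).

For (ii), let $\mathbf x^-$ and $\mathbf x^+$ be the ends of the segment across $Q$ through $\mathbf x$ in direction $j$. On this segment $g_j/f_j$ is constant up to $O(\|L_jg\|_Q)$, so $g$ is an affine function of $f$ up to the same error. Thus
$$g(\mathbf x)=(1-\xi)g(\mathbf x^-)+\xi g(\mathbf x^+)+O(\|L_jg\|_Q),\qquad \xi=\frac{f(\mathbf x)-f(\mathbf x^-)}{f(\mathbf x^+)-f(\mathbf x^-)}\in[0,1].$$
Apply this for $j=1,\dots,p$ in turn. □

**Lemma 5** *Let $f$ be analytic, and let $g$ be analytic on a regular box $Q$. Suppose that for each $i\neq j$ and $\delta>0$, every ball in $Q$ contains a box $t$ satisfying (5), with a split on $j$ at which $R_t(f)=R_t(g)=0$. Then $L_jg=0$ for all $j$. If $f$ is irreducible, then $g\in\operatorname{span}(1,f)$.*

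*Proof* Lemma 4(i), applied in small balls, gives $L_jg=0$. So $\lambda_j=g_j/f_j$ is free of $x_j$.

*Step 1: a second identity.* Take a box $t$ as in the hypothesis, and let $\mathbf y$ denote the coordinates other than $x_j$. Let $e(\mathbf y)$ be the residual (2) of the one-variable function $f(\cdot,\mathbf y)$. The corresponding residual of $g$ is $\lambda_j(\mathbf y)e(\mathbf y)$. Both average to zero over the cross-section of $t$. The expansion (6), with the remainder in integral form, gives
$$e(\mathbf y)=f_j(s,\mathbf y)\Big\{(u-\tfrac12)h_j-\vartheta h_j^2\big[\chi_j(s,\mathbf y)+\rho(\mathbf y)\big]\Big\},\qquad \nabla\rho=O(h_j).$$
Hence $\lambda_j$ and $\chi_j+\rho$ are uncorrelated under the probability density proportional to $|f_j(s,\mathbf y)|$ on the cross-section. This density is uniform up to a factor $1+O(\operatorname{diam}t)$. Write the covariance as half the mean product of differences at two independent points, and linearize. At any point of $t$,
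$$0=\sum_{l\ne j}h_l^2\,\big\{\partial_l\lambda_j\,\partial_l\chi_j+O(\operatorname{diam}t)\big\}.$$
Divide by $h_i^2$, and let $\delta$ and the radius of the ball tend to zero. We obtain $\partial_i\lambda_j\,\partial_i\chi_j\equiv0$. By analyticity,
$$\partial_i\lambda_j\equiv0\quad\text{or}\quad\partial_i\partial_j\log|f_j|\equiv0\qquad(i\ne j).\tag{7}$$

*Step 2: groups of variables.* Put $i$ and $j$ in the same group if $\lambda_i\equiv\lambda_j$. For a group $S$, the common function $\lambda_S$ is free of $\mathbf x_S$, and so is $\nu_S=g-\lambda_Sf$. If there is one group, both are constant and we are done. Suppose there are at least two. We show that $f$ is reducible.

For each group $S$, fix two values $\mathbf x_S^0,\mathbf x_S^1$ that differ in one coordinate. Define the *profile*
$$\xi_S(\mathbf x)=\frac{f(\mathbf x)-f(\mathbf x_S^0,\mathbf x_{S^c})}{f(\mathbf x_S^1,\mathbf x_{S^c})-f(\mathbf x_S^0,\mathbf x_{S^c})},$$
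whose denominator does not vanish on $Q$. For distinct groups, write $S\to S'$ if $\xi_S$ depends on $\mathbf x_{S'}$.

The arrow is absent exactly when changing $\mathbf x_{S'}$ alters the function $\mathbf x_S\mapsto f$ only by an affine map. This is an analytic identity (the vanishing of a $3\times3$ determinant of ones and values of $f$), so it can be checked on any sub-box. We show that $\to$ is a strict partial order.

*Step 3: $S\to S'$ and $S'\to S$ cannot both hold.* Pass to a sub-box on which $\lambda_S\ne\lambda_{S'}$, and on which each first derivative of these two functions vanishes everywhere or nowhere. Write $\mathbf x,\mathbf y$ for the variables in $S,S'$, and freeze the rest. From $\lambda_Sf+\nu_S=\lambda_{S'}f+\nu_{S'}$ we get
$$f=\frac{U(\mathbf x)-V(\mathbf y)}{A(\mathbf y)-B(\mathbf x)},\tag{8}$$
where $A=\lambda_S$, $B=\lambda_{S'}$, $U=\nu_{S'}$ and $V=\nu_S$. If $B$ is free of $\mathbf x$, then $S\not\to S'$. If $A$ is free of $\mathbf y$, then $S'\not\to S$.

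Otherwise, $\partial_iA\ne0$ and $\partial_jB\ne0$ for some $i\in S'$ and $j\in S$. On each plane where only these two variables move, use $A$ and $B$ as coordinates. By (7), $\partial f/\partial B=P(B)H(A)$ with $P$ and $H$ nonvanishing. Substituting (8),
$$V(A)=U(B)+U'(B)(A-B)-P(B)H(A)(A-B)^2.\tag{9}$$
Differentiate in $B$ and divide by $A-B$:
$$H(A)\,\{P'(B)(A-B)-2P(B)\}=U''(B).$$
Thus $1/H$ is an affine function whose extension does not vanish at $B$. By (9), $V=r(A)$ for a rational function $r$ with numerator of degree at most two and denominator of degree at most one. Setting $A=B$ in this rational identity gives $U=r(B)$.

Since $V=r(A)$ determines $r$, it does not depend on the other coordinates of $\mathbf x$. Since $U=r(B)$ also determines $r$, it does not depend on the other coordinates of $\mathbf y$. Therefore (8) becomes
$$f=c_1+c_2\{A(\mathbf y)+B(\mathbf x)\}\quad\text{or}\quad f=c_1+\frac{c_2}{\{A(\mathbf y)-c_3\}\{B(\mathbf x)-c_3\}}.$$
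In either case neither arrow is present.

*Step 4: $S\to S'\to S''$ implies $S\to S''$.* By Step 3 the three groups are distinct, $S'\not\to S$, and $S''\not\to S'$. Suppose $S\not\to S''$. Write $\mathbf x,\mathbf y,\mathbf z$ for the three groups of variables. Freeze the rest at values where both assumed dependences persist; such values form an open dense set. The three profiles then have the forms $\xi(\mathbf x;\mathbf y)$, $\eta(\mathbf y;\mathbf z)$ and $\zeta(\mathbf z;\mathbf x)$.

Since $S\to S'$, there is $\mathbf x^2$ for which $\psi(\mathbf y)=\xi(\mathbf x^2;\mathbf y)$ is nonconstant. Substitute $f=a(\mathbf x,\mathbf z)\eta(\mathbf y;\mathbf z)+b(\mathbf x,\mathbf z)$ into the definition of $\xi$. For each $\mathbf z$, this expresses $\psi$ as a fractional linear function of $\eta(\cdot;\mathbf z)$, which is invertible because $\psi$ is nonconstant. So $\eta(\cdot;\mathbf z)$ is a nonconstant fractional linear function of $\psi$.

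On the other hand, $f(\mathbf x^0,\mathbf y,\mathbf z)=\tilde a(\mathbf y)\zeta(\mathbf z;\mathbf x^0)+\tilde b(\mathbf y)$. Hence all the functions $\eta(\cdot;\mathbf z)$ lie in $\operatorname{span}(1,\tilde a,\tilde b)$. Nonconstant fractional linear functions with distinct poles, infinity included, are linearly independent modulo constants. So at most two poles occur as $\mathbf z$ varies. The pole and the normalization at $\mathbf y^0,\mathbf y^1$ determine $\eta(\cdot;\mathbf z)$. By continuity, $\eta$ is free of $\mathbf z$, contradicting $S'\to S''$.

*Conclusion.* By Steps 3 and 4, some group $S$ has no outgoing arrow. Its profile depends only on $\mathbf x_S$, which gives (1) on $Q$. We may take $\phi$ to be a section of $f$, and $a,b$ to be linear combinations of the sections at $\mathbf x_S^0$ and $\mathbf x_S^1$. The identity then extends to the cube by analyticity, so $f$ is reducible. □

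The representation (8) used only $L_jg=0$, which does not require (5). Under the hypothesis of Remark 3, (8) is impossible and there is only one group. This is the only place where (5), and hence $mtry<p$, is needed.

*Proof of Theorem 1* By Lemma 3, with probability one the population tree contains the required nodes for all balls with rational center and radius, all $i\ne j$, and all $\delta>0$. Fix a regular box $Q$. Splits inside $Q$ have positive gain by (4), so Lemma 5 applies to every $g\in\mathcal V$. By Lemma 4(ii) and analyticity, $g$ is determined by its values at the $2^p$ vertices of $Q$. This gives the dimension bound, and Lemma 5 gives (a).

For (b), first let $j\notin S$. The marginal of $\phi$ is constant, so adding $c\phi$ changes no gain on variable $j$. If $j\in S$, the marginals of $f$ and $f+c\phi$ are
$$\mu_t(a)\,\bar\phi_{j,t}+\mu_t(b)\qquad\text{and}\qquad\{\mu_t(a)+c\}\,\bar\phi_{j,t}+\mu_t(b).$$
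Positive gain forces $\mu_t(a)\neq0$, so the gain of $f+c\phi$ is a constant multiple of the gain of $f$. Finally, $f$ depends on every variable, so $\phi$ is analytic, nonconstant, and not an affine function of $f$. □

*Proof of Theorem 2* We use the exchange argument behind Lloyd's (1982) conditions for quantization. Consider a usable split of $t$ on variable $j$ at $s$. Let $W_-$ and $W_+$ be the slabs of $t$ of width $n^{-1/3}$ immediately to the left and right of $s$. Their volumes are at least $n^{-1/3}v_n$.

Moving $W_+$ to the left daughter gives another admissible split. This cannot lower the sum of squared errors, and still less can it do so if the old daughter means are kept. Hence
$$(\overline Y_{t_R}-\overline Y_{t_L})\,(2\overline Y_{W_+}-\overline Y_{t_L}-\overline Y_{t_R})\ge0.$$
The reverse inequality holds for $W_-$. If the daughter means are equal, every admissible split on $j$ has zero sample gain, and both slab means equal them. In every case, $(\overline Y_{t_L}+\overline Y_{t_R})/2$ lies between $\overline Y_{W_-}$ and $\overline Y_{W_+}$.

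By Lemma 1(i), all four means are within $n^{-1/3}v_n^{-1/2}(\log n)^3=o(\epsilon_n)$ of their population values. Since $\mu_{W_\pm}(f)=\bar f_{j,t}(s)+O(n^{-1/3})$, the result follows. □

*Proof of Theorem 3* An affine change of $Y$ does not alter the tree, so assume $f=f^\circ$. Fix a small $\gamma>0$. It suffices to prove an error bound $O(n^{-1/3+4\gamma})$.

*Step 1: polynomials.* The Chebyshev expansion of $f$ converges geometrically on a complex neighborhood of the cube. So there is a standardized polynomial $F$ of degree at most $q=C\log n$ that is within $1/n$ of $f$ on a fixed such neighborhood. By the proof of Theorem 2, $F$ satisfies (3). Thus $\deg\hat f\le q$.

Markov's polynomial inequality states that $\|\partial_jP\|_Q\le2q^2\|P\|_Q/h_j$ for $P$ of degree at most $q$ on a box $Q$. Together with standardization, it gives $\|\hat f\|_\infty\le(\log n)^C$.

We also use the inequality of Brudnyi and Ganzburg (1973). If $P$ has degree at most $d$ and $E\subseteq[0,1]^p$ has volume at least $1-\tau$, then
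$$\|P\|_\infty\le T_d\Big(\frac{1+\tau^{1/p}}{1-\tau^{1/p}}\Big)\|P\|_E,$$
where $T_d$ is the Chebyshev polynomial. Let $\Omega$ be the complex $\tau$-neighborhood of the cube. Bernstein's growth inequality, applied in each coordinate, gives $\|P\|_\Omega\le e^{Cd\sqrt\tau}\|P\|_\infty$. For every sufficiently small fixed $\tau$, therefore,
$$\|P\|_\Omega\le n^\gamma\|P\|_E\qquad(\deg P\le2q).\tag{10}$$

*Step 2: a likely event.* Let $m=\lceil(\log n)^{1/3}\rceil$. Divide the path of a point $\mathbf x$ into blocks of $p$ levels, and call a block *complete* if every variable is a candidate somewhere in it. Blocks are independently complete with probability at least $p^{-p}$. Let $G$ be the set of $\mathbf x$ for which the fraction of complete blocks is at least $p^{-p}/2$, both among the first $m$ blocks and among the first $m^2$. By Hoeffding's and Markov's inequalities, $|G^c|\le e^{-cm}$ with probability tending to one.

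List all triples $(\mathcal B,i,j)$ with $\mathcal B$ a rational ball, repeating each infinitely often. Apply Lemma 3 to the $k$th triple with $\delta=\tau2^{-k}$. If $k_n\to\infty$ slowly enough, the first $k_n$ conclusions hold together with probability at least $1-\tau$.

Assume these events and that of Lemma 2. Call the nodes supplied by Lemma 2 *cells*, and let $E$ be their union. The probability is at least $1-2\tau-o(1)$, and $\tau$ can be arbitrarily small. The rest of the proof is deterministic, for any sequence of outcomes in these events.

*Step 3: recovery on a cell.* We claim that for large $n$, on every cell $Q$ there are constants $a_Q,b_Q$ with
$$\|\hat f-a_QF-b_Q\|_Q\le n^{-1/3+\gamma}.\tag{11}$$
Otherwise, along a subsequence, (11) fails on cells $Q_n$ converging to a regular box $Q_\infty$. Let $g_n$ be the error of the best uniform approximation to $\hat f$ from $\operatorname{span}(1,F)$ on $Q_n$, scaled so that $\|g_n\|_{Q_n}=1$. Its distance from that span is one. The coefficients of the best approximation are at most $(\log n)^C$. Hence Markov's polynomial inequality and (3) give
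$$\|g_n\|_{C^3(Q_n)}\le(\log n)^C,\qquad |R_t(g_n)|\le n^{-\gamma/2}\ \text{ at usable splits}.$$

By (4) and Lemma 1(ii), there is $\kappa>0$ such that every split of a node $t\subseteq Q_n$ with $|t|\ge v_n$ satisfies
$$u(1-u)h_j^2\ge\kappa\max\{h_l^2:l\text{ is a candidate}\}.$$
So each daughter has at least a fraction $\kappa$ of the volume. Since $\kappa^{pm^2}/v_n\to\infty$, all splits inside $Q_n$ down to depth $pm^2$ are usable.

A split lowers the squared diameter by at least $u(1-u)h_j^2$. A complete block therefore multiplies it by at most $1-\kappa/p$, as we see by considering the first level at which the initially longest side is a candidate. For $\mathbf x\in G\cap Q_n$, the node at depth $pm$ thus has all sides between $e^{-Cm}$ and $e^{-cm}$, and the node at depth $pm^2$ has diameter at most $e^{-cm^2}$. Every variable must be split between these depths. Lemma 4(i) now gives
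$$|L_jg_n(\mathbf x)|\le n^{-\gamma/2+o(1)}+e^{-cm}(\log n)^C\to0 .$$
Every point of $Q_n$ is within $Ce^{-cm/p}$ of $G\cap Q_n$, and $L_jg_n$ has Lipschitz constant at most $(\log n)^C$. Therefore $\|L_jg_n\|_{Q_n}\to0$ for every $j$.

By Lemma 4(ii), along a further subsequence $\|g_n-g\|_{Q_n}\to0$ for some $g$ analytic near $Q_\infty$. Fix a triple from Step 2 whose ball lies in the interior of $Q_\infty$. Its nodes have daughters of volume bounded below, so a subsequence converges to a nondegenerate split box $t$. There $R_t(g)=0$, and $R_t(f)=0$ by the proof of Theorem 2. Lemma 5 gives $g\in\operatorname{span}(1,f)$. This contradicts the fact that $g_n$ has distance one from $\operatorname{span}(1,F)$, and proves (11).

*Step 4: matching the cells.* By Markov's polynomial inequality, (11) holds in $C^2(Q)$ with the bound $n^{-1/3+2\gamma}$. Hence the polynomial vector
$$J=\partial_1F\;\nabla\partial_1\hat f-\partial_1\hat f\;\nabla\partial_1F$$
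is $O(n^{-1/3+2\gamma})$ on $E$. By (10), it is $O(n^{-1/3+3\gamma})$ on $\Omega$.

The complement in $\Omega$ of the zero set of the holomorphic function $f_1$ is open and connected. All cells lie in a fixed compact subset of it. Any two cells can therefore be joined by a path in $\Omega$ of bounded length on which $|f_1|$, and hence $|\partial_1F|$, is bounded below. Integrating
$$\nabla(\partial_1\hat f/\partial_1F)=J/(\partial_1F)^2$$
along such paths shows that all the $a_Q$ are within $O(n^{-1/3+3\gamma})$ of one number $a$.

So $\nabla(\hat f-aF)=O(n^{-1/3+3\gamma})$ on $E$, and by (10) it is $O(n^{-1/3+4\gamma})$ on the cube. Both $\hat f$ and $F$ have mean zero, so $\|\hat f-aF\|_\infty$ obeys the same bound. Both have variance one, so $|a|=1+O(n^{-1/3+4\gamma})$. Since $\|F-f\|_\infty\le1/n$, the proof is complete. □

## References

Banerjee, M., & McKeague, I. W. (2007). Confidence sets for split points in decision trees. *Annals of Statistics*, *35*, 543–574.

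Breiman, L. (2001). Random forests. *Machine Learning*, *45*, 5–32.

Breiman, L., Friedman, J. H., Olshen, R. A., & Stone, C. J. (1984). *Classification and Regression Trees*. Belmont, CA: Wadsworth.

Brudnyi, Yu. A., & Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, *7*, 345–356.

Bühlmann, P., & Yu, B. (2002). Analyzing bagging. *Annals of Statistics*, *30*, 927–961.

Chi, C.-M., Vossler, P., Fan, Y., & Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, *50*, 3415–3438.

Ferry, J., Aïvodji, U., Gambs, S., Huguet, M.-J., & Siala, M. (2023). Probabilistic dataset reconstruction from interpretable models. arXiv:2308.15099.

Fishburn, P. C., & Keeney, R. L. (1975). Generalized utility independence and some implications. *Operations Research*, *23*, 928–940.

Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning*, *99*, 75–118.

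Klusowski, J. M. (2019). Analyzing CART. arXiv:1906.10086.

Lloyd, S. P. (1982). Least squares quantization in PCM. *IEEE Transactions on Information Theory*, *28*, 129–137.

Sakho, A., Malherbe, E., & Scornet, E. (2026). Weighting-based strategies for classification: Analysis and local peak dynamics with CART trees. arXiv:2610.18037.

Scornet, E., Biau, G., & Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics*, *43*, 1716–1741.

Tramèr, F., Zhang, F., Juels, A., Reiter, M. K., & Ristenpart, T. (2016). Stealing machine learning models via prediction APIs. arXiv:1609.02943.
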